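# The narrowest performance funnel for causal tracking in linear non-minimum phase systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how narrow a performance funnel can be when the controller does not know the future of the reference signal. We consider exactly known, square, stabilizable linear systems with strict relative degree whose zeros $z_1,\dots,z_k$ in the closed right half-plane are nonzero. For bounded references which start at zero and have speed at most one, the least achievable funnel radius is $\tau=\sum_j\operatorname{Re}(1/z_j)+\max_j 1/|z_j|$, up to factors depending only on the number of outputs. The upper bound is achieved by a finite-dimensional Lipschitz state feedback, whose existence we prove by adapting the recent solution of the Komlós conjecture. Nonlinearity cannot be avoided: linear controllers achieve the order $\tau\log(k+1)$, and for an explicit family of single-output systems they cannot do better.

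## 1. Introduction

We study how accurately a linear non-minimum phase system can follow a reference signal that is revealed in real time. Accuracy is understood as in funnel control [10]: the tracking error must respect a given bound at every instant, while state and input remain bounded.

For systems with unstable internal dynamics, Berger [1] obtains prescribed performance by redefining the output and the reference; see [2] for an application to a manipulator. His controller simulates the unstable internal dynamics, driven by the reference. As in stable inversion [6], this simulation stays bounded only if its initial value is computed from the entire future of the reference. Zeros on the imaginary axis require in addition a trackability assumption, (A2) in [1], which excludes resonant references. We ask which funnels remain feasible when both requirements are dropped.

For the *energy* of the error the corresponding limitation is classical. Qiu and Davison [14] showed that the least integral square error for step references is governed by $2\sum_j\operatorname{Re}(1/z_j)$, where the $z_j$ are the unstable zeros; see also [4]. The *peak* of the error is the subject of $L^1$-optimal control. There, optimal linear controllers are obtained from an interpolation problem [5], and nonlinear ones from invariant sets [3, 15]. Stoorvogel [18] showed that nonlinear controllers can be strictly better. These methods treat one plant at a time. We are not aware of an earlier two-sided formula in terms of the zeros which is uniform in their number and location.

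In the present paper we prove such a formula. For the systems and unit-speed references specified below, with $m$ outputs and $k$ unstable zeros, the least funnel radius $\lambda^*$ satisfies
$$
\frac{\tau}{3m}\le\lambda^*\le c_m\tau,\qquad 
\tau:=\underbrace{\sum_{j=1}^k\operatorname{Re}\frac1{z_j}}_{=:\tau_1}+\underbrace{\max_{1\le j\le k}\frac1{|z_j|}}_{=:\tau_2},\tag{1}
$$
where $c_m$ depends only on $m$. Thus any collection of nonzero unstable zeros costs about as much as a dead time $\tau$. For linear controllers, even time-varying ones, (1) is false, and the worst loss is of exact order $\log k$.

The main difficulty is the upper bound. Unstable zeros force the output to pass through an all-pass filter, which preserves energy but can strongly amplify peaks. We start from an acausal inverse and replace the unknown future increments of the reference by forecasts. The forecasts cannot be accurate, but they can be chosen so that their errors never add up to a large peak. For this we adapt the proof of the Komlós conjecture by Guo, Fang and Lu [9], in the elementary form of Karingula and Lovett [12]. The induction in Lemma 3.2 is theirs; our modification leaves the signs to an adversary.

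We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_p$ for $L^p$ norms, and $\|f\|_{H^1}^2=\|f\|_2^2+\|\dot f\|_2^2$. The Laplace transform of $f$ is $\hat f$. For a stable transfer matrix $\Theta$, the convolution of its impulse response with $f$ is $\Theta*f$. We set $\rho_T(t)=\min\{\max\{t,0\},T\}$. The notation $a\lesssim b$ means $a\le cb$ with $c$ depending only on $m$.

### 1.1. System class

We consider systems
$$
\dot x(t)=Ax(t)+Bu(t),\quad x(0)=x^0\in\mathbb R^n,\qquad y(t)=Cx(t),\tag{2}
$$
with $m$ inputs and $m$ outputs. We assume that $(A,B)$ is stabilizable and that (2) has strict relative degree $r$, that is, $CA^jB=0$ for $j\le r-2$ and $\Gamma=CA^{r-1}B$ is invertible. The Byrnes–Isidori form [11, Lem. 3.5], followed by a spectral decomposition of the internal dynamics, reads
$$
\begin{aligned}
y^{(r)}&=\textstyle\sum_{i=1}^rR_iy^{(i-1)}+S_1\eta_s+S_2\eta+\Gamma u,\\
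\dot\eta_s&=Q_s\eta_s+P_sy,\\
\dot\eta&=Q\eta+Py.
\end{aligned}\tag{3}
$$
Here $Q_s$ is Hurwitz and $Q\in\mathbb R^{k\times k}$ has its spectrum in the closed right half-plane. By stabilizability and the Hautus test, $(Q,P)$ is controllable. The eigenvalues $z_1,\dots,z_k$ of $Q$, listed with algebraic multiplicity, are the *unstable zeros*.

We assume that $k\ge1$ and that all $z_j$ are nonzero. (A zero at the origin forces $y$ to have mean zero in some direction, so that large constant references cannot be followed.) These assumptions are in force throughout.

### 1.2. Control objective

The reference belongs to
$$
\mathcal R=\{y_{\rm ref}\in W^{1,\infty}(\mathbb R_{\ge0}\to\mathbb R^m)\mid y_{\rm ref}(0)=0,\ \|\dot y_{\rm ref}\|_\infty\le1\}
$$
and is extended by zero to negative times. Other speed limits follow by scaling.

A *controller* is a causal map $\mathcal R\to L^\infty$, $y_{\rm ref}\mapsto u$, for which $x$ is bounded for every reference. Causal means that references which agree on $[0,t]$ have images which agree almost everywhere on $[0,t]$. Every well-posed causal feedback law that keeps $x$ and $u$ bounded induces such a map.

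Let $e=y-y_{\rm ref}$. A controller *achieves the funnel* given by $\varphi:\mathbb R_{\ge0}\to(0,\infty)$ if $\varphi(t)\|e(t)\|<1$ for all $t\ge0$ and all $y_{\rm ref}\in\mathcal R$. Its *radius* is $\sup_{y_{\rm ref}\in\mathcal R}\|e\|_\infty$ for $x^0=0$. We denote by $\lambda^*$ the infimum of the radii of all controllers, and by $\lambda_{\rm lin}$ the infimum over those which are restrictions of linear maps.

### 1.3. Organization of the present paper

Section 2 reduces the problem to the pair $(Q,P)$ and proves the lower bound in (1). Section 3 contains the controller design and the upper bound. Linear controllers are treated in Section 4. Examples follow in Section 5 and conclusions in Section 6.

## 2. Trackable signals and lower bounds

A *generator* is a causal map $\mathcal R\to L^\infty$, $y_{\rm ref}\mapsto y_d$, such that the solution of
$$
\dot\eta_d=Q\eta_d+Py_d,\qquad\eta_d(0)=0\tag{4}
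$$
is bounded for every reference. Its radius is $\sup_{y_{\rm ref}\in\mathcal R}\|y_d-y_{\rm ref}\|_\infty$. For $x^0=0$, each controller yields the generator $y_d=y$. The converse holds with arbitrarily small loss.

**Lemma 2.1.** *Let a generator of radius $\lambda$, a number $\varepsilon>0$ and a matrix $F$ with $A+BF$ Hurwitz be given. There is a stable, finite-dimensional, linear time-invariant system $(y_d,\eta_d)\mapsto(x_f,u_f)$ such that $u=u_f+F(x-x_f)$ is a controller with*
$$
\|e(t)\|\le\lambda+r\varepsilon+\|C\mathrm e^{(A+BF)t}x^0\|,\qquad t\ge0.
$$

*Proof.* Pass $y_d$ and $\eta_d$ through the filter $(1+\varepsilon s)^{-r}$, initially at rest, to obtain $y_f$ and $\eta_f$. These signals satisfy the last equation in (3), and $y_f\in W^{r,\infty}$. The impulse response of the filter is a probability density with mean $r\varepsilon$, so $\|y_f-y_{\rm ref}\|_\infty\le\lambda+r\varepsilon$.

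Solve the second equation in (3) from rest with $y=y_f$, and then the first one for the input. This gives a bounded solution $(x_f,u_f)$ of (2) with $x_f(0)=0$ and $Cx_f=y_f$. The stated feedback yields $x(t)-x_f(t)=\mathrm e^{(A+BF)t}x^0$. ∎

The construction preserves linearity. Hence $\lambda^*$ and $\lambda_{\rm lin}$ may be computed from generators.

Let $(Q_+,P_+)$ be the part of $(Q,P)$ which, in a spectral decomposition, belongs to the open right half-plane. The next lemma extracts a step error from an arbitrary generator. Averaging over time shifts is familiar from the study of time-varying linear controllers [16].

**Lemma 2.2.** *Suppose there is a generator of radius $\lambda<\infty$. For every $T>0$ and every unit vector $b\in\mathbb R^m$ there is a function $g$ with*
$$
\int_0^\infty\mathrm e^{-Q_+t}P_+g(t)\,dt=Q_+^{-1}P_+b,\qquad\|g\|_2\le\frac{\lambda}{\sqrt T}+\sqrt{\frac T3}.
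$$
*If $m=1$ and the generator is linear, then $g$ can be chosen with $\|g\|_1\le\lambda+T/2$ as well.*

*Proof.* For $w\in\{\pm1\}^N$, let $e^w=y_d-y_{\rm ref}$ be the error for the reference $\sum_{j=0}^{N-1}w_j\rho_T(\cdot-jT)b$. Put $e_j=2^{-N}\sum_ww_je^w$. By causality, $e_j$ vanishes on $[0,jT]$. Bessel's inequality gives
$$
\sum\nolimits_j\|e_j(t)\|^p\le\lambda^p\quad\text{for almost all }t\tag{5}
$$
with $p=2$. In the scalar linear case $e^w=\sum_jw_je_j$, so (5) also holds with $p=1$.

Boundedness of $\eta_d$ implies $\int_0^\infty\mathrm e^{-Q_+t}P_+y_d\,dt=0$ for each reference. Multiplying by $w_j$, averaging over $w$ and shifting time, we find that $h=e_j(\cdot+jT)$ satisfies
$$
\int_0^\infty\mathrm e^{-Q_+t}P_+\big(h(t)+\rho_T(t)b\big)\,dt=0.\tag{6}
$$
So does $h_N=N^{-1}\sum_je_j(\cdot+jT)$. We have $\|h_N\|_\infty\le\lambda$ and, by convexity and (5),
$$
\int_0^L\|h_N\|^p\,dt\le\lambda^p(T+L/N)\qquad\text{for all }L>0.
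$$
A weak* limit $h$ of a subsequence therefore satisfies (6) and $\|h\|_p^p\le\lambda^pT$. Take $g=\big((T-\rho_T)b-h\big)/T$. ∎

**Theorem 2.3.** *For every system as in Section 1.1,*
$$
\lambda^*\ge\max\Big\{\frac{\sqrt3}{2m}\,\tau_1,\ \tau_2\Big\}\ge\frac{\tau}{3m}.
$$
*If a controller achieves the funnel given by $\varphi$ for some initial value $x^0$, then $\limsup_{t\to\infty}\varphi(t)^{-1}\ge\lambda^*$.*

*Proof.* Consider a generator of radius $\lambda<\infty$.

*Step 1: the bound by $\tau_1$.* Assume $\tau_1>0$. By controllability we may choose coordinates in which $\int_0^\infty\mathrm e^{-Q_+t}P_+P_+^\top\mathrm e^{-Q_+^\top t}dt=I$. Then $Q_++Q_+^\top=P_+P_+^\top$, whence
$$
\operatorname{tr}\big(Q_+^{-1}P_+P_+^\top Q_+^{-\top}\big)=2\operatorname{tr}Q_+^{-1}=2\tau_1 .
$$
Some unit vector $b$ thus satisfies $\|Q_+^{-1}P_+b\|^2\ge D:=2\tau_1/m$. Lemma 2.2 and the Cauchy–Schwarz inequality give
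$$
\sqrt D\le\|g\|_2\le\lambda/\sqrt T+\sqrt{T/3}.
$$
The choice $T=3D/4$ yields $\lambda\ge\sqrt3D/4$.

*Step 2: the bound by $\tau_2$.* Let $c^*Q=zc^*$ with $c\ne0$, so that $P^\top c\neq0$. For $\theta\in\mathbb R$ put
$$
f_\theta(t)=\operatorname{Re}\big(\mathrm e^{i\theta-zt}P^\top\bar c\big),\qquad J_\theta=f_{\theta-\arg z}/|z| .
$$
Then $\dot J_\theta=-f_\theta$, and (4) gives
$$
\int_0^Nf_\theta^\top y_d\,dt=\operatorname{Re}\big(\mathrm e^{i\theta-zN}c^*\eta_d(N)\big).\tag{7}
$$
Let $w=J_\theta/\|J_\theta\|$, with $w=0$ where $J_\theta$ vanishes.

If $\operatorname{Re}z>0$, take $\dot y_{\rm ref}=w$ on $[0,L]$ and $\dot y_{\rm ref}=0$ afterwards. Letting $N\to\infty$ in (7) and integrating by parts, we obtain
$$
\int_0^L\|J_\theta\|\,dt=\int_0^\infty f_\theta^\top y_{\rm ref}\,dt\le\lambda\|f_\theta\|_1 .
$$
Let $L\to\infty$ and integrate over $\theta\in[0,2\pi]$. This gives $\lambda\ge1/|z|$.

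If $\operatorname{Re}z=0$, then $w(t+\pi/|z|)=-w(t)$, so $\dot y_{\rm ref}=w$ defines a bounded reference. Now (7) gives $\int_0^N\|J_\theta\|\,dt\le\lambda\int_0^N\|f_\theta\|\,dt+O(1)$ as $N\to\infty$. Since $J_\theta$ is a time shift of the nonzero periodic function $f_\theta/|z|$, again $\lambda\ge1/|z|$.

Together, Steps 1 and 2 give $\tau\le(2m/\sqrt3+1)\lambda\le3m\lambda$.

*Step 3: general funnels.* Fix $t_0\geq 0$, and let $y^\pm$ be the outputs which the given controller produces for the references $\pm y_{\rm ref}(\cdot-t_0)$. The two states agree at time $t_0$. Hence $y_d=\frac12(y^+-y^-)(\cdot+t_0)$ defines a generator of radius at most $\sup_{t\ge t_0}\varphi(t)^{-1}$. ∎

## 3. Controller design and feasibility

Replacing $y_d(t)$, $y_{\rm ref}(t)$, $\eta_d(t)$ by $y_d(\tau t)/\tau$, $y_{\rm ref}(\tau t)/\tau$, $\eta_d(\tau t)/\tau^2$ turns $(Q,P)$ into $(\tau Q,P)$ and divides all radii by $\tau$. When constructing generators we therefore assume $\tau=1$. In particular, $|z_j|\ge1$ and $\sum_j\operatorname{Re}z_j/|z_j|^2\le1$.

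Put $\delta=1/(32k)$. By controllability, the equation $(Q+\delta I)X+X(Q+\delta I)^\top=PP^\top$ has a positive definite solution. We choose coordinates in which $X=I$, so that
$$
Q+Q^\top+2\delta I=PP^\top.\tag{8}
$$
The matrix $Q_\delta:=Q-PP^\top=-Q^\top-2\delta I$ has its spectrum in $\operatorname{Re}s\le-2\delta$. Define
$$
\Theta(s)=I-P^\top(sI-Q_\delta)^{-1}P,\qquad\text{so that}\qquad\Theta(s)^{-1}=I+P^\top(sI-Q)^{-1}P .
$$
If $v$ is bounded and vanishes for negative times, then for $y_d=\Theta*v$ the solution of (4) satisfies
$$
\dot\eta_d=Q_\delta\eta_d+Pv.\tag{9}
$$
Thus $\eta_d$ is bounded, and every causal choice of a bounded $v$ defines a generator.

**Lemma 3.1.** *We have $\|\Theta(s)\|\le1$ for $\operatorname{Re}s\ge-\delta$, and $\Theta(s)$ is unitary for $\operatorname{Re}s=-\delta$. The function $\Theta^{-1}$ is holomorphic for $|s|<1$, and $\|\Theta(s)^{-1}\|\le\mathrm e^5$ for $|s|\le\frac12$.*

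*Proof.* For $s\notin\sigma(Q)$, $y\in\mathbb C^m$ and $\eta=(sI-Q)^{-1}Py$, equation (8) gives
$$
\|\Theta(s)^{-1}y\|^2-\|y\|^2=\|P^\top\eta\|^2+2\operatorname{Re}\eta^*(sI-Q)\eta=2(\operatorname{Re}s+\delta)\|\eta\|^2 .
$$
By continuity this proves the first sentence. It also shows that $\|\Theta(s)^{-1}\|\le1$ for $\operatorname{Re}s\le-\delta$. Holomorphy follows from $|z_j|\ge1$.

Now let $|s|\le\frac12$ and $\operatorname{Re}s\ge-\delta$. All singular values of $\Theta(s)^{-1}$ are at least one, so its norm is at most the modulus of its determinant $\prod_j(s+\bar z_j+2\delta)/(s-z_j)$. Since $|s-z_j|\ge|z_j|/2$,
$$
\log\|\Theta(s)^{-1}\|\le\frac12\sum_j\log\Big(1+\frac{4(\operatorname{Re}s+\delta)(\operatorname{Re}z_j+\delta)}{|s-z_j|^2}\Big)\le8\big(\tfrac12+\delta\big)(1+k\delta)<5.\qquad∎
$$

Next we construct the forecasts. The splitting in Step 1 below is taken from [12, Sec. 3], and the density in Step 2 from [9, 17].

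**Lemma 3.2.** *Let $g_1,g_2,\dots$ lie in the unit ball of $\ell^2(\mathbb N)$, and suppose that for each $i$ only finitely many $g_j(i)$ are nonzero. There are functions $a_j:[-1,1]^{j-1}\to[-2,2]$, with $a_1=0$, such that*
$$
\Big|\sum\nolimits_j\big(w_j-a_j(w_1,\dots,w_{j-1})\big)g_j(i)\Big|\le9\pi\qquad\text{for all }i\in\mathbb N,\ w\in[-1,1]^{\mathbb N}.
$$

*Proof. Step 1.* We first consider $g_1,\dots,g_N$ in the unit ball of $\mathbb R^d$ and $w\in\{\pm1\}^N$. Let $p$ be a continuous, compactly supported probability density on $\mathbb R^d\times\{0,1\}^l\subset\mathbb R^{d+l}$, with respect to the product of Lebesgue and counting measure. Write $\mu(p)$ for its mean and $\Delta(p,u)=\frac12\int|p(\cdot+u)-p|$. Vectors in $\mathbb R^d$ are padded with zeros.

We claim that, if $\Delta(p,6g_j)\le\frac13$ for all $j$, then there are $a_j:\{\pm1\}^{j-1}\to[-2,2]$ with
$$
\mu(p)+\sum\nolimits_{j=1}^N(w_j-a_j)g_j\in\operatorname{conv}\operatorname{supp}p\qquad\text{for all }w.\tag{10}
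$$
We use induction on $N$, for all $l$ simultaneously. The case $N=0$ is clear. For $N\ge1$ let $v=3g_N$ and define
$$
p'(x,0)=\tfrac12\max\{p(x+v),p(x-v)\},\qquad p'(x,1)=\tfrac12\min\{p(x+v),p(x-v)\}.
$$
This is a probability density with mean $(\mu(p),\beta)$, where $\beta=\frac12(1-\Delta(p,2v))\ge\frac13$. Sorting two pairs of numbers does not increase their $\ell^1$ distance, so $\Delta(p',u)\le\Delta(p,u)$ for $u\in\mathbb R^d$. The induction hypothesis for $p'$ therefore provides $a_1,\dots,a_{N-1}$.

Fix $w_1,\dots,w_{N-1}$ and let $x=\mu(p)+\sum_{j<N}(w_j-a_j)g_j$. Then $(x,\beta)$ is a convex combination $\sum_i\theta_i(x_i,b_i)$ of points of $\operatorname{supp}p'$, and necessarily $\sum_{b_i=1}\theta_i=\beta$. If $b_i=0$, there is a sign $\sigma_i$ with $x_i+\sigma_iv\in\operatorname{supp}p$. If $b_i=1$, both points $x_i\pm v$ lie in $\operatorname{supp}p$. With $\alpha=\sum_{b_i=0}\theta_i\sigma_i\in[-\frac23,\frac23]$ it follows that
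$$
x+(\alpha+\beta\gamma)v\in\operatorname{conv}\operatorname{supp}p\qquad\text{for all }\gamma\in[-1,1].
$$
Set $a_N=-3\alpha$, which does not depend on $w_N$. The choice $\gamma=w_N/(3\beta)$ proves (10).

*Step 2.* Let $R=9\pi$, and let $f(t)=R^{-1/2}\cos(\pi t/(2R))$ on $[-R,R]$ and $f=0$ elsewhere. Then $\int f^2=1$, $\int f\dot f=0$ and $\int\dot f^2=\pi^2/(4R^2)$. For $q(x)=\prod_{i=1}^df(x_i)$ and $p=q^2$ we obtain
$$
\Delta(p,u)\le\tfrac12\|\partial_up\|_1\le\|q\|_2\|\partial_uq\|_2=\|u\|/18 .
$$
Thus (10) applies with $\mu(p)=0$ and $\operatorname{supp}p=[-R,R]^d$. Replacing each $a_j(w)$ by $\frac12(a_j(w)-a_j(-w))$ preserves the resulting bound and gives $a_1=0$.

*Step 3.* Apply Step 2 to the first $N$ coordinates of $g_1,\dots,g_N$. Along a subsequence $N\to\infty$, all of the countably many values $a_j(w_1,\dots,w_{j-1})$ converge. Each coordinate involves a finite sum, so the limits satisfy the assertion for sign sequences. For general $w$, define $a_j(w)$ as the expectation of $a_j$ at independent random signs with means $w_1,w_2,\dots$, and take expectations in the inequality. ∎

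We need a version in continuous time in which the forecasts are made $l$ steps ahead.

**Lemma 3.3.** *Let $l\ge1$ be an integer and let $g\in H^1(\mathbb R\to\mathbb R^{m\times m})$ vanish on $(-\infty,-l]$. To each sequence $(w_j)_{j\ge1}$ in the unit ball of $\mathbb R^m$ one can assign vectors $a_j\in[-2,2]^m$, which vanish for $j\le l$ and otherwise depend only on $w_1,\dots,w_{j-l}$, such that*
$$
\sup_{t\in\mathbb R}\Big\|\sum\nolimits_{j\ge1}g(t-j)(w_j-a_j)\Big\|\lesssim l\,\|g\|_{H^1}.
$$

*Proof.* The Faber–Schauder coefficients of a continuous function $f:\mathbb R\to\mathbb R$ are the values $f(i)$, $i\in\mathbb Z$, together with the numbers
$$
(\beta-\alpha)^{-1/2}\Big(2f\big(\tfrac{\alpha+\beta}2\big)-f(\alpha)-f(\beta)\Big)
$$
for all dyadic intervals $[\alpha,\beta]$ of length at most one. If all coefficients are bounded by $M$, successive interpolation at midpoints gives
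$$
\|f\|_\infty\le M+\tfrac M2\sum\nolimits_{p\ge0}2^{-p/2}<3M.
$$
For $f\in H^1$, the coefficients of the second kind are Haar coefficients of $\dot f$, and $f(i)^2\le\int_i^{i+1}(2f^2+\dot f^2)\,dt$. Hence the coefficient sequence has $\ell^2$ norm at most $\sqrt2\|f\|_{H^1}$.

Split the sum in the assertion into $ml$ sums, according to the column of $g$ and the residue of $j$ modulo $l$. In each of them, apply Lemma 3.2, after normalization, to the coefficient sequences of the shifted column, listing the coefficients of all its $m$ components together. By the support condition, each coefficient is nonzero for only finitely many shifts. The resulting forecasts have the required dependence on $w$. Each of the $ml$ sums is locally finite, hence continuous, and its coefficients are $\lesssim\|g\|_{H^1}$. So its supremum norm is $\lesssim\|g\|_{H^1}$. ∎

**Proposition 3.4.** *Let $\tau=1$. There is a generator of radius $\lambda\lesssim1$ for which $\xi=\eta_d+Q^{-1}Py_{\rm ref}$ is bounded uniformly in $t\ge0$ and $y_{\rm ref}\in\mathcal R$.*

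*Proof. Step 1: an acausal inverse.* Fix an even, real, smooth function $\chi$ with support in $[-\frac14,\frac14]$ and $\chi(0)=1$. Let $H$ and $\kappa$ be the real functions which vanish at $-\infty$ and satisfy
$$
\dot H(t)=\frac1{2\pi}\int\chi(\omega)\mathrm e^{i\omega t}d\omega,\qquad\dot\kappa(t)=\frac1{2\pi}\int\chi(\omega)\Theta(i\omega)^{-1}\mathrm e^{i\omega t}d\omega .
$$
Then $\Theta*\kappa=HI$. By Lemma 3.1 and Cauchy's estimates, the derivatives of $\chi(\omega)\Theta(i\omega)^{-1}$ up to order four are $\lesssim1$. Hence $\|\dot\kappa(t)\|+|\dot H(t)|\lesssim(1+|t|)^{-4}$ and
$$
\|\kappa(t)-\Theta(0)^{-1}\mathbf 1_{t\ge0}\|+|H(t)-\mathbf 1_{t\ge0}|\lesssim(1+|t|)^{-3}.\tag{11}
$$
Write $\kappa=\sum_{l\ge0}\kappa_l$, where
$$
\kappa_0=\rho_1\kappa,\qquad\kappa_l(t)=\big(\rho_1(t+l)-\rho_1(t+l-1)\big)\kappa(t)\quad(l\ge1).
$$
For $l\ge1$, the function $\kappa_l$ is supported in $[-l,2-l]$, and $\|\kappa_l\|_\infty+\|\kappa_l\|_{H^1}\lesssim l^{-3}$. Therefore $g_l=\Theta*\kappa_l$ vanishes on $(-\infty,-l]$. By Lemma 3.1 and Plancherel's theorem, $\|g_l\|_{H^1}\lesssim l^{-3}$.

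*Step 2: making it causal.* Let $w_j=y_{\rm ref}(j)-y_{\rm ref}(j-1)$, and let $a^l_j$ be the forecasts which Lemma 3.3 provides for $g_l$. Define
$$
v(t)=\sum_{j\ge1}\kappa_0(t-j)w_j+\sum_{l\ge1}\sum_{j>l}\kappa_l(t-j)a_j^l .
$$
A term of the first sum can be nonzero only for $t>j$. A term of the second sum can be nonzero only for $t>j-l$, when $w_1,\dots,w_{j-l}$ are known. Thus $v$ depends causally on $y_{\rm ref}$ and vanishes for $t\le1$.

The double sum is $\lesssim\sum_ll^{-3}$. Since $\sum_{j\le t}w_j=y_{\rm ref}(\lfloor t\rfloor)$, estimate (11) yields
$$
\|v-\Theta(0)^{-1}y_{\rm ref}\|_\infty\lesssim1.\tag{12}
$$
In particular $v$ is bounded, and $y_d=\Theta*v$ defines a generator.

*Step 3: the error.* As $a_j^l=0$ for $j\le l$, we have on the whole real line
$$
v(t)=\sum_{j\ge1}\kappa(t-j)w_j-\sum_{l\ge1}\sum_{j\ge1}\kappa_l(t-j)(w_j-a^l_j).
$$
The norms of these terms have sum $O(1+|t|)$, and the impulse response of $\Theta-I$ decays exponentially. We may therefore convolve term by term:
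$$
y_d(t)=\sum_{j\ge1}H(t-j)w_j-\sum_{l\ge1}\sum_{j\ge1}g_l(t-j)(w_j-a_j^l).
$$
By (11) and Lemma 3.3,
$$
\|y_d-y_{\rm ref}\|_\infty\lesssim1+\sum\nolimits_{l\ge1}l\cdot l^{-3}\lesssim1.
$$

Finally, (9) and the identity $Q_\delta Q^{-1}P=P\Theta(0)^{-1}$ give
$$
\dot\xi=Q_\delta\xi+P\big(v-\Theta(0)^{-1}y_{\rm ref}\big)+Q^{-1}P\dot y_{\rm ref},\qquad\xi(0)=0.
$$
Since $Q_\delta$ is Hurwitz, (12) shows that $\xi$ is uniformly bounded. ∎

This generator uses the entire past of the reference. We now replace it by one with a $k$-dimensional state. Let $\mathcal K\subset\mathbb R^k$ be the closed convex hull of all values $\xi(t)$ occurring in Proposition 3.4. It is compact and contains $0$. Let $\Pi$ be the Euclidean projection onto $\mathcal K$. With $\lambda$ from Proposition 3.4 and $\varepsilon>0$, the final generator is
$$
\boxed{\begin{aligned}
\dot\eta_d&=Q\eta_d+Py_d,\qquad\eta_d(0)=0,\\
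\xi&=\eta_d+Q^{-1}Py_{\rm ref},\qquad\nu=\xi-\Pi(\xi),\\
y_d&=y_{\rm ref}-\Big(1+\frac{\lambda}{\varepsilon+\|P^\top\nu\|}\Big)P^\top\nu .
\end{aligned}}\tag{13}
$$
It has the structure of the reference generator in [1], with a causal correction in place of the acausal initial value.

**Theorem 3.5.** *There is a constant $c_m$, depending only on $m$, with the following property. For every system as in Section 1.1 and every $F$ with $A+BF$ Hurwitz, there is a finite-dimensional, time-invariant, globally Lipschitz dynamic feedback, with inputs $x(t)$ and $y_{\rm ref}(t)$, such that for all $x^0\in\mathbb R^n$ and $y_{\rm ref}\in\mathcal R$:*

1. *all closed-loop signals are bounded;*
2. *$\|e(t)\|\le c_m\tau+\|C\mathrm e^{(A+BF)t}x^0\|$ for all $t\ge0$.*

*In particular, $\lambda^*\le c_m\tau$.*

*Proof.* Assume first that $\tau=1$. For any generator,
$$
\dot\xi=Q\xi+P(y_d-y_{\rm ref})+Q^{-1}P\dot y_{\rm ref}.\tag{14}
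$$

*Step 1.* Let $\zeta\in\mathcal K$ and $\nu\in\mathbb R^k$ satisfy $\nu^\top\zeta=\max_{\zeta'\in\mathcal K}\nu^\top\zeta'$. We show that
$$
\nu^\top(Q\zeta+Q^{-1}Pw)\le\lambda\|P^\top\nu\|\qquad\text{whenever }\|w\|\le1.\tag{15}
$$
Take a value $\xi(t)$ of the generator from Proposition 3.4. Continue the corresponding reference with slope $w$ on $[t,t+h]$ and keep it constant afterwards. By causality this does not change $\xi(t)$. Since $\xi(t+h)\in\mathcal K$, equation (14) gives
$$
\nu^\top\mathrm e^{Qh}\xi(t)+\int_0^h\Big(\nu^\top\mathrm e^{Qs}Q^{-1}Pw-\lambda\|P^\top\mathrm e^{Q^\top s}\nu\|\Big)ds\le\nu^\top\zeta .
$$
The left side is affine in $\xi(t)$. So the inequality persists when $\xi(t)$ is replaced by any point of $\mathcal K$, in particular by $\zeta$. Subtracting $\nu^\top\zeta$, dividing by $h$ and letting $h\to0$ proves (15).

*Step 2.* Now consider (13). Its right-hand side is globally Lipschitz, so it has a unique global solution. The function $\frac12\operatorname{dist}(\xi,\mathcal K)^2=\frac12\|\nu\|^2$ is continuously differentiable with gradient $\nu$, and (15) applies to $\zeta=\Pi(\xi)$. With $a=\|P^\top\nu\|$, equations (8), (14) and (15) give, almost everywhere,
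$$
\frac{d}{dt}\frac{\|\nu\|^2}{2}\le\Big(\frac{a^2}2-\delta\|\nu\|^2\Big)+\lambda a-\Big(a^2+\frac{\lambda a^2}{\varepsilon+a}\Big)\le-\delta\|\nu\|^2+\lambda\varepsilon.\tag{16}
$$
As $\nu(0)=0$, it follows that $\|\nu\|^2\le\lambda\varepsilon/\delta$. Hence $\xi$ and $\eta_d$ are bounded, and (13) is a generator of radius at most $\lambda+\|P\|\sqrt{\lambda\varepsilon/\delta}$. For small $\varepsilon$ this is at most $\lambda+1$.

For general $\tau$, undo the scaling and apply Lemma 2.1 with filter constant $\tau/r$. This gives the assertion with $(\lambda+2)\tau\lesssim\tau$ in place of $c_m\tau$. ∎

**Remark 3.6.** (i) Inequality (16) holds for every initial value of $\eta_d$. Hence (13) remains bounded under errors in its initial value, whereas such errors grow exponentially in the generator of [1].

(ii) If there are no imaginary zeros, then integrating (14) backward from infinity shows that $\xi$ is uniformly bounded for *every* generator of finite radius. The proof above then shows that generators of the form (13), with suitable $\mathcal K$, $\lambda$ and $\varepsilon$, approach $\lambda^*$ itself.

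## 4. Performance of linear controllers

We now determine the price of linearity. The question is related to Schäffer's problem on norms of inverse matrices. Two ideas come from that subject: moving the boundary by order $1/k$ for the upper bound [13], and using zeros with small exponential sums for the lower bound [8].

For $N\ge2$ set
$$
\zeta_j=\frac1N+i\Big(\frac jN\Big)^2,\qquad j=N+1,\dots,2N.\tag{17}
$$
Interpolation at these points forces approximate interpolation, in a weak sense, on a whole frequency band.

**Lemma 4.1.** *Let $M\ge1$, and let $g:\mathbb R_{\ge0}\to\mathbb R$ satisfy $\|g\|_1\le M$ and $\hat g(\zeta_j)=1/\zeta_j$ for all $j$. Then $G(s)=1-s\hat g(s)$ satisfies, with an absolute constant,*
$$
\Big|\int_1^4\psi(\omega)G(i\omega)\,d\omega\Big|\lesssim MN^{-1/4}\|\psi\|_{C^1}\qquad\text{for all }\psi\in C^1([1,4]\to\mathbb C).
$$

*Proof.* Assume $\|\psi\|_{C^1}=1$, put $\gamma(x)=2ix^3\psi(x^2)$ and define
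$$
D(t)=\frac1N\sum_j\gamma(j/N)\mathrm e^{-\zeta_jt}-\int_1^2\gamma(x)\mathrm e^{-ix^2t}dx .
$$
For $0\le t\le\sqrt N$, comparing the Riemann sum with the integral gives $|D(t)|\lesssim(1+t)/N\lesssim N^{-1/2}$.

Let $t\ge\sqrt N$. Integration by parts shows that the integral is $\lesssim1/t$. For the sum we use van der Corput's estimate [19, Thm. 5.9]: if $f$ is real and $|f''|\equiv\Lambda>0$, then the sum of $\mathrm e^{2\pi if(j)}$ over at most $N$ consecutive integers is $O(N\Lambda^{1/2}+\Lambda^{-1/2})$. Here $\Lambda=t/(\pi N^2)$. By partial summation, the first term of $D(t)$ is
$$
\lesssim\mathrm e^{-t/N}\big(\sqrt t/N+1/\sqrt t\big)\lesssim N^{-1/4}.
$$

Hence $\|D\|_\infty\lesssim N^{-1/4}$. The assertion now follows from
$$
\int_0^\infty gD\,dt=\frac1N\sum_j\frac{\gamma(j/N)}{\zeta_j}-\int_1^2\gamma(x)\hat g(ix^2)\,dx=\int_1^2\gamma(x)\frac{G(ix^2)}{ix^2}\,dx+O(1/N)
$$
by the substitution $\omega=x^2$. ∎

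**Theorem 4.2.**

1. *For every system as in Section 1.1, there is a finite-dimensional linear time-invariant controller of radius $\lesssim\tau\log(k+1)$.*
2. *Consider a system as in Section 1.1 with $m=1$ whose $k=2N$ unstable zeros are the points (17) and their conjugates. Then $\tau\le3$, and hence $\lambda^*\le3c_1$, but $\lambda_{\rm lin}\ge c\log k$ with an absolute constant $c>0$.*

*Proof of 1.* Assume $\tau=1$ and use the notation of Section 3. Let $K=\lceil\log(k+1)\rceil$, and let $p$ be the Taylor polynomial of $\Theta^{-1}$ at $0$ of order $K-1$. By Lemma 3.1, the $j$-th Taylor coefficient has norm at most $\mathrm e^52^j$. On the line $\operatorname{Re}s=-\delta$, where $\Theta$ is unitary, we obtain
$$
\|I-\Theta(s)p(s)\|=\|\Theta(s)^{-1}-p(s)\|\le3\mathrm e^5(4|s|)^K.\tag{18}
$$
Indeed, for $|s|\le\frac14$ the Taylor remainder is at most $2\mathrm e^5(2|s|)^K$. For $|s|\ge\frac14$ the norm is at most $1+\mathrm e^5\sum_{j<K}2^{-j}(4|s|)^j$.

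Define a generator by $y_d=\Theta*v$ and $\hat v(s)=(1+16s)^{-K}p(s)\hat y_{\rm ref}(s)$. The transfer matrix from $\dot y_{\rm ref}$ to $y_{\rm ref}-y_d$ is
$$
\frac{1-(1+16s)^{-K}}{s}\,I+E(s),\qquad E(s)=\frac{I-\Theta(s)p(s)}{s(1+16s)^K}.
$$
The impulse response of the first term is the tail function of a gamma distribution with mean $16K$, so its $L^1$ norm is $16K$.

The matrix $E$ is strictly proper and has a removable singularity at $0$. Its poles lie in $\operatorname{Re}s<-\delta$. On the line $\operatorname{Re}s=-\delta$ we have $|1+16s|\ge\max\{16|s|,\frac12\}$, so (18) gives $\|E(s)\|\lesssim4^{-K}/|1+16s|$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the impulse response $h$ of $E$ satisfies
$$
\|h\|_1\le(2\delta)^{-1/2}\|\mathrm e^{\delta t}h\|_2\lesssim\sqrt k\,4^{-K}\le1 .
$$
The radius is therefore $\lesssim K$. Realize $\eta_d$ by (9), undo the scaling and apply Lemma 2.1.

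*Proof of 2.* Since $1\le|\zeta_j|\le5$ and $\operatorname{Re}(1/\zeta_j)\le1/N$, we have $\tau_1\le2$ and $\frac15\le\tau_2\le1$.

Consider a linear generator of radius $\lambda<\infty$ and put $M=\lambda+1$. Lemma 2.2 with $T=b=1$ gives a function $g$ with $\|g\|_1\le M$. Multiplying its integral identity by the left eigenvectors of $Q_+$ shows that $\hat g(\zeta_j)=1/\zeta_j$. Thus Lemma 4.1 applies to $G(s)=1-s\hat g(s)$.

We transfer the smallness of $G$ towards the origin by a quenching function, as in the Carleman–Goluzin–Krylov formula [7]. Fix a nonzero smooth function $\beta:\mathbb R\to[0,1]$ with support in $(1,4)$, and let
$$
\Psi(s)=\frac1\pi\int\frac{\beta(\omega)}{s-i\omega}\,d\omega,\qquad\operatorname{Re}s>0 .
$$
This is the Laplace transform of a rapidly decreasing function, so $\Psi$ and $\Psi'$ extend boundedly and continuously to the imaginary axis. Its real part is the Poisson integral of $\beta$. Hence $\operatorname{Re}\Psi(i\omega)=\beta(\omega)$, and there is an absolute $c_0>0$ with $\operatorname{Re}\Psi(\sigma)\ge c_0\sigma$ for $0<\sigma\le1$.

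Put $L=\frac18\log N$, $\sigma=1/(2M)$ and
$$
W(s)=\frac{G(s)\,\mathrm e^{L\Psi(s)}}{1+Ms}.
$$
For $\operatorname{Re}s\ge0$ we have $|G(s)|\le1+M|s|\le\sqrt2\,|1+Ms|$. So $W$ is bounded there, and Poisson's formula gives
$$
W(\sigma)=\frac1\pi\int_{\mathbb R}\frac{\sigma}{\sigma^2+\omega^2}\,W(i\omega)\,d\omega .
$$
The part of this integral outside $[1,4]$ has modulus at most $\sqrt2$. The remaining part equals $\int_1^4\psi(\omega)G(i\omega)\,d\omega$ with $\|\psi\|_{C^1}\lesssim(1+L)\mathrm e^L/M$. By Lemma 4.1 it is
$$
\lesssim(1+L)\mathrm e^LN^{-1/4}=(1+L)\mathrm e^{-L}\le1.
$$
Thus $|W(\sigma)|\lesssim1$.

On the other hand, $|G(\sigma)|\ge1-M\sigma=\frac12$, so $|W(\sigma)|\ge\frac13\mathrm e^{c_0L/(2M)}$. It follows that $L\lesssim M$. Finally, $\lambda\ge\tau_2\ge\frac15$ by Theorem 2.3, so $M\le6\lambda$ and $\log k\lesssim\lambda$. ∎

## 5. Examples

*One real zero.* Let $m=k=1$ and $Q=z>0$. The generator $y_d=y_{\rm ref}-\dot y_{\rm ref}/z$ gives $\eta_d=-Py_{\rm ref}/z$ and has radius $1/z$. By Theorem 2.3, $\lambda^*=\lambda_{\rm lin}=1/z$. The system simulated in [1, Sec. 5] has $z=1$. Even without disturbances, no causal controller for it achieves on $\mathcal R$ a funnel with $\limsup_{t\to\infty}\varphi(t)^{-1}<1$. The much smaller error obtained there relies on advance knowledge of the reference.

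*Imaginary zeros.* Suppose all unstable zeros are purely imaginary. Then assumption (A2) of [1] fails for resonant references. Nevertheless $\tau_1=0$, so $\tau_2\le\lambda^*\le c_m\tau_2$. The order of $\lambda^*$ is determined by the lowest blocked frequency alone, whatever the number and multiplicities of the zeros.

*Many lightly damped zeros.* Take a minimal realization of
$$
(s+1)^{-2N-1}\prod\nolimits_j(s-\zeta_j)(s-\bar\zeta_j)
$$
with $\zeta_j$ from (17), and let $x^0=0$. By Theorem 3.5, one fixed funnel can be achieved for all $N$. By Theorem 4.2, no linear controller achieves it once $N$ is large.

## 6. Conclusion

For the system class of Section 1.1, we determined the narrowest funnel in which all references of bounded speed in $\mathcal R$ can be tracked causally, up to factors depending only on the number of outputs. Its radius is the Qiu–Davison sum plus the reciprocal modulus of the slowest unstable zero. Linear controllers lose a factor of order $\log k$ in the worst case.

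The upper bound is an existence result. The controller uses the model and the state, the set $\mathcal K$ in (13) is not given explicitly, and the constant $c_m$ produced by the proof is large. It remains open whether a controller of low complexity achieves the same order, and what the best constants in (1) are.

## References

[1] T. Berger, Tracking with prescribed performance for linear non-minimum phase systems, *Automatica* 115 (2020); arXiv:1912.02033.

[2] T. Berger, L. Lanza, Output tracking for a non-minimum phase robotic manipulator, arXiv:2001.07535.

[3] F. Blanchini, M. Sznaier, Persistent disturbance rejection via static-state feedback, *IEEE Trans. Automat. Control* 40 (1995).

[4] J. Chen, L. Qiu, O. Toker, Limitations on maximal tracking accuracy, *IEEE Trans. Automat. Control* 45 (2000).

[5] M. A. Dahleh, J. B. Pearson, $L^1$-optimal compensators for continuous-time systems, *IEEE Trans. Automat. Control* 32 (1987).

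[6] S. Devasia, D. Chen, B. Paden, Nonlinear inversion-based output tracking, *IEEE Trans. Automat. Control* 41 (1996).

[7] L. Aizenberg, *Carleman's Formulas in Complex Analysis*, Kluwer, 1993.

[8] E. Gluskin, M. Meyer, A. Pajor, Zeros of analytic functions and norms of inverse matrices, *Israel J. Math.* 87 (1994).

[9] S. Guo, E. X. Fang, J. Lu, Vector balancing via directional total variation, arXiv:2609.11189.

[10] A. Ilchmann, E. P. Ryan, C. J. Sangwin, Tracking with prescribed transient behaviour, *ESAIM Control Optim. Calc. Var.* 7 (2002).

[11] A. Ilchmann, E. P. Ryan, P. Townsend, Tracking with prescribed transient behavior for nonlinear systems of known relative degree, *SIAM J. Control Optim.* 46 (2007).

[12] S. R. Karingula, S. Lovett, An elementary proof of the Komlós conjecture, arXiv:2609.20979.

[13] N. K. Nikolski, Condition numbers of large matrices and analytic capacities, *St. Petersburg Math. J.* 17 (2006).

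[14] L. Qiu, E. J. Davison, Performance limitations of non-minimum phase systems in the servomechanism problem, *Automatica* 29 (1993).

[15] J. S. Shamma, Optimization of the $\ell^\infty$-induced norm under full state feedback, *IEEE Trans. Automat. Control* 41 (1996).

[16] J. S. Shamma, M. A. Dahleh, Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization, *IEEE Trans. Automat. Control* 36 (1991).

[17] G. Smirnov, R. Vershynin, Discrepancy and Fisher information, arXiv:2605.13107.

[18] A. A. Stoorvogel, Nonlinear $L_1$ optimal controllers for linear systems, *IEEE Trans. Automat. Control* 40 (1995).

[19] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed., Oxford University Press, 1986.
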